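# A Short Proof of the Tong–Wang Theorem on Optimal Shrinkage of Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

Tong and Wang estimated a fixed power of several variances by taking a weighted geometric mean of an individual and a pooled estimator. Their main theorem concerns independent scaled chi-squared observations with common degrees of freedom. It states that the average risk under Stein loss is strictly convex in the shrinkage parameter, and it gives the signs of the derivative at zero and at complete shrinkage. We give a short proof under the original assumptions. The proof does not evaluate the risk and uses no inequality for special functions. Symmetry gives the derivative at complete shrinkage, and the sign at zero then follows from convexity. The same method proves their companion theorem for the squared loss, under their moment condition. Both results compare risks at given values of the variances.

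*Key words and phrases:* convexity, exchangeability, geometric mean, shrinkage parameter, Stein loss, variance estimation.

## 1. INTRODUCTION

A microarray experiment yields thousands of sample variances, each with few degrees of freedom, so it is natural to pool information across genes. Cui, Hwang, Qiu, Blades and Churchill (2005) did this by applying the method of James and Stein (1961) on the logarithmic scale. Tong and Wang (2005, 2007) corrected the bias of the pooled component, allowed powers of the variances, and chose the amount of shrinkage by minimizing the risk. Tong, Jang and Wang (2012) later studied a different family, which shrinks toward the arithmetic mean. Related decision-theoretic work on several gamma scale parameters includes Berger (1980), Das Gupta (1986) and Dey, Ghosh and Srinivasan (1987).

The main result of Tong and Wang (2005) is their Theorem 1, which shows that under Stein loss the optimal shrinkage parameter is unique and positive. Their Theorem 3 is its counterpart for the squared loss. Their proofs express the risk through gamma functions and differentiate the resulting formula. The signs are then obtained from monotonicity of gamma ratios, a series for the trigamma function, a bound for the log-gamma function and an inequality for ordered sequences. We know of no other proof of these theorems.

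In this paper we prove both theorems, with unchanged hypotheses, without evaluating the risk. Three observations give the result for Stein loss. First, the logarithm of the estimator is affine in the shrinkage parameter, which yields convexity. Second, the logarithms of the ratios of the pooled error to the individual errors have a nonrandom sum. By symmetry, this determines the derivative at complete shrinkage. Third, the derivative at zero does not depend on the variances, so its sign can be read off from the case of equal variances, where complete shrinkage is optimal.

The estimator and the theorems are due to Tong and Wang, and our formulas (7) and (8) are equivalent to expressions in their Appendix 1. The tools we use are standard, including convexity of a loss on the logarithmic scale (see, for example, Kourouklis 2026). Our contribution is the shorter argument, which relies on none of their lemmas.

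Section 2 defines the estimator and rewrites its relative error. Section 3 states the results, and Section 4 discusses their scope. The proofs are in Appendices 1 and 2.

## 2. THE ESTIMATOR AND ITS RELATIVE ERROR

Fix $G\ge2$, $\nu>0$ and a non-zero power $t>-\nu/2$. Let $Z_1,\dots,Z_G$ be independent with $Z_g/\sigma_g^2\sim\chi^2_\nu/\nu$. Write $Z_{pool}$ and $\sigma^2_{pool}$ for the geometric means of the $Z_g$ and of the $\sigma_g^2$. The Tong–Wang estimator of $\sigma_g^{2t}$ is

$$
\hat\sigma_g^{2t}=\big(h_G(t)Z_{pool}^t\big)^{\alpha}\big(h_1(t)Z_g^t\big)^{1-\alpha},\qquad 0\le\alpha\le1, \tag{1}
$$

where

$$
h_n(t)=\big\{E(\chi^2_\nu/\nu)^{t/n}\big\}^{-n}. \tag{2}
$$

The explicit value $h_n(t)=(\nu/2)^t\{\Gamma(\nu/2)/\Gamma(\nu/2+t/n)\}^n$ will not be needed. With $T_g=\hat\sigma_g^{2t}/\sigma_g^{2t}$, the average risks under Stein loss and the squared loss are

$$
R_1(\alpha)=\frac1G\sum_{g=1}^G E(T_g-\ln T_g-1),\qquad
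R_2(\alpha)=\frac1G\sum_{g=1}^G E(T_g-1)^2 .
$$

To separate the sampling errors from the unknown variances, put

$$
Y_g=\frac{h_1(t)Z_g^t}{\sigma_g^{2t}},\qquad
W=\frac{h_G(t)Z_{pool}^t}{\sigma_{pool}^{2t}},\qquad
D_g=\ln\frac{W}{Y_g},\qquad
a_g=\frac{\sigma_{pool}^{2t}}{\sigma_g^{2t}} .
$$

The $Y_g$ are independent copies of a positive, nondegenerate random variable whose distribution does not depend on the variances. By (2) and independence, $EY_g=EW=1$. With $\kappa=\ln\{h_G(t)/h_1(t)\}$, the definitions give

$$
W=e^{\kappa}(Y_1\cdots Y_G)^{1/G},\qquad \sum_{g=1}^G D_g=G\kappa,\qquad \sum_{g=1}^G\ln a_g=0, \tag{3}
$$

and

$$
T_g=Y_g^{1-\alpha}(a_gW)^{\alpha}=Y_g\exp\{\alpha(D_g+\ln a_g)\}. \tag{4}
$$

## 3. OPTIMAL SHRINKAGE

### 3.1 Stein Loss

The following is Theorem 1 of Tong and Wang (2005). We prove it in Appendix 1.

**Theorem 1.** *In the model of Section 2, for every $G\ge2$, $\nu>0$, non-zero $t>-\nu/2$ and all positive $\sigma_1^2,\dots,\sigma_G^2$,*

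*(i) $R_1'(0)<0$;*

*(ii) $R_1'(1)\ge0$, with equality exactly when $\sigma_1^2=\cdots=\sigma_G^2$;*

*(iii) $R_1''(\alpha)>0$ for $0\le\alpha\le1$, so that $R_1$ is strictly convex on $[0,1]$.*

Thus $R_1'$ increases strictly from a negative to a nonnegative value, which gives the following.

**Corollary 1.** *Under the assumptions of Theorem 1, $R_1'$ has exactly one zero $\alpha_1^*$ in $[0,1]$, and this is the unique minimizer of $R_1$ on $[0,1]$. Moreover, $\alpha_1^*>0$ and $R_1(\alpha_1^*)<R_1(0)$. If the variances are all equal, then $\alpha_1^*=1$. Otherwise $\alpha_1^*<1$ and $R_1(\alpha_1^*)<R_1(1)$.*

### 3.2 The Squared Loss

The next result is Theorem 3 of Tong and Wang (2005). We prove it in Appendix 2.

**Theorem 2.** *In the model of Section 2, for every $G\ge2$, $\nu>0$, non-zero $t>-\nu/4$ and all positive $\sigma_1^2,\dots,\sigma_G^2$,*

*(i) $R_2'(0)<0$;*

*(ii) $R_2'(1)>0$.*

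Consequently every minimizer of $R_2$ on $[0,1]$ lies in $(0,1)$, even when the variances are equal.

## 4. DISCUSSION

The proofs use very little about the chi-squared distribution. Suppose that we observe $\theta_gY_g$, $g=1,\dots,G$, and estimate the positive scales $\theta_g$. Let the $Y_g$ have a known exchangeable distribution, be positive with mean one, and not be almost surely all equal. Let $W$ be their geometric mean rescaled to have mean one, put $a_g=(\theta_1\cdots\theta_G)^{1/G}/\theta_g$, and define $T_g$ by (4). Assume that $\ln Y_1$ is integrable and that $ET_g$ is finite for $\alpha$ in an open interval containing $[0,1]$. Then the proof of Theorem 1 applies unchanged, with the $\theta_g$ in place of the variances. Independence is therefore not essential under Stein loss. Our proof of Theorem 2(i) does use it.

Tong and Wang describe the strict risk inequalities that follow from these theorems as inadmissibility. The inequalities hold at each given vector of variances, with an optimal parameter that depends on that vector, and this is the sense in which we have proved them. They do not provide one estimator that is better for all variances. Indeed, no fixed $\alpha>0$ has that property. As $a_1\to\infty$ we have $ET_1=a_1^\alpha E(Y_1^{1-\alpha}W^\alpha)\to\infty$, so both risks are unbounded by Jensen's inequality, whereas the risks at $\alpha=0$ are constant. For domination in the usual sense, see the work on gamma scale parameters cited in Section 1. We do not revisit the asymptotic results of Tong and Wang or their estimators of the optimal parameter.

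## APPENDIX 1: THE PROOF OF THEOREM 1

We first justify differentiation under the expectation for both losses. Let $k\in\{1,2\}$ and $kt>-\nu/2$. The moment $EY_g^s$ is finite on the open interval $\{s:st>-\nu/2\}$, which contains $[0,k]$. Apart from a nonrandom factor, $T_g^k$ is a product of powers of the independent $Y_i$. The exponents are $k\alpha/G$ and $k(1-\alpha+\alpha/G)$, and they lie in $[0,k]$ when $0\le\alpha\le1$. Hence $ET_g^k$ is finite on an open interval containing $[0,1]$. By (4) it is a Laplace transform in $\alpha$, so its derivatives of all orders exist there and may be taken under the expectation. Finally, $\ln T_g$ is affine in $\alpha$ with integrable coefficients.

**Lemma 1.** *We have $\kappa>0$. For every $g$,*

$$
E(W^jD_g)=\kappa\,EW^j \tag{5}
$$

*for $j=0,1$, and also for $j=2$ if $t>-\nu/4$.*

[*Proof*] The $Y_g$ are not almost surely all equal, so (3) and the inequality of arithmetic and geometric means give

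$$
e^{-\kappa}=E(Y_1\cdots Y_G)^{1/G}<E\,\frac{Y_1+\cdots+Y_G}{G}=1 .
$$

Since $W$ is a symmetric function of the $Y_g$, the left side of (5) is the same for all $g$. Average it over $g$ and use $\sum_g D_g=G\kappa$. ∎

**Proof of Theorem 1.** By (4),

$$
R_1'(\alpha)=\frac1G\sum_{g=1}^G E\{(T_g-1)(D_g+\ln a_g)\}, \tag{6}
$$

$$
R_1''(\alpha)=\frac1G\sum_{g=1}^G E\{T_g(D_g+\ln a_g)^2\}. \tag{7}
$$

We take the three parts in reverse order.

[*Proof of (iii)*] By (3), the numbers $D_g+\ln a_g$ sum to $G\kappa>0$, so they never all vanish. Since $T_g>0$, (7) is positive.

[*Proof of (ii)*] At $\alpha=1$ we have $T_g=a_gW$. Using (5), $EW=1$ and then $\sum_g\ln a_g=0$, we obtain

$$
R_1'(1)=\frac1G\sum_{g=1}^G(a_g-1)(\kappa+\ln a_g)
=\frac1G\sum_{g=1}^G\big\{(a_g-1)\ln a_g+\kappa(a_g-1-\ln a_g)\big\}. \tag{8}
$$

Each expression in braces is nonnegative and vanishes only at $a_g=1$. Since $t\ne0$, all the $a_g$ equal one exactly when the variances are equal.

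[*Proof of (i)*] At $\alpha=0$ we have $T_g=Y_g$. Because $E(Y_g-1)=0$, the $a_g$ drop out of (6), so $R_1'(0)$ does not depend on the variances. We may therefore take them all equal. Then (iii) and (ii) give $R_1'(0)<R_1'(1)=0$. ∎

## APPENDIX 2: THE PROOF OF THEOREM 2

Let $t>-\nu/4$. The variables $Y_1$ and $W$ are nondegenerate with mean one, so $m=EY_1^2>1$ and $w=EW^2>1$. By (4),

$$
R_2'(\alpha)=\frac2G\sum_{g=1}^G E\{T_g(T_g-1)(D_g+\ln a_g)\}. \tag{9}
$$

[*Proof of (i)*] Put $\alpha=0$ in (9). By symmetry and $\sum_g\ln a_g=0$,

$$
\tfrac12R_2'(0)=E\{Y_1(Y_1-1)D_1\}=(m-1)E(Y_1D_1)+E\{Y_1(Y_1-m)D_1\}.
$$

The first term on the right is nonpositive, because $\ln x\le x-1$ gives $E(Y_1D_1)\le E(W-Y_1)=0$. This is Gibbs' inequality.

For the second term we use the usual argument for Chebyshev's covariance inequality. By (3), $D_1=U-(1-1/G)\ln(Y_1/m)$, where $U$ is an integrable function of $Y_2,\dots,Y_G$. The factor $Y_1(Y_1-m)$ has mean zero and is independent of $U$. Hence

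$$
E\{Y_1(Y_1-m)D_1\}=-\Big(1-\frac1G\Big)E\Big\{Y_1(Y_1-m)\ln\frac{Y_1}{m}\Big\}<0,
$$

since the last integrand is positive unless $Y_1=m$.

[*Proof of (ii)*] Let $f(a)=wa^2-a$. Put $\alpha=1$ in (9). By (5) and $\sum_g\ln a_g=0$,

$$
\frac G2R_2'(1)=\sum_{g=1}^G f(a_g)(\kappa+\ln a_g)
=\kappa\sum_{g=1}^G f(a_g)+\sum_{g=1}^G\{f(a_g)-f(1)\}\ln a_g .
$$

For $a>0$ we have $f(a)>a^2-a\ge a-1\ge\ln a$, so $\sum_g f(a_g)>0$. Also, $f(a)-f(1)=(a-1)(wa+w-1)$ has the sign of $\ln a$, so the last sum is nonnegative. Since $\kappa>0$, it follows that $R_2'(1)>0$. ∎
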